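# RMA: An exact floor and the optimal $T^{-3/4}$ rate for smooth, noise-free federated learning with separate encoder and decoder weights

Claude

*Autonomous unpublished manuscript*

**eTOC blurb**

A federated server may average the encoder and the decoder with different client weights. For fixed weights, exact gradients and smooth losses with bounded heterogeneity, this work finds the best dimension-free stationarity guarantee for that rule.

**Highlights**

- The weight mismatch and the heterogeneity set an exact worst-case error floor
- For smooth nonconvex losses, the optimal approach to the floor has exponent $3/4$
- Beating the floor by any fixed factor can take exponentially many queries, even for strongly convex clients

**THE BIGGER PICTURE** Giving reliable clients more influence on one part of a network looks like a small change to federated averaging. However, the two parts then follow different losses, and training becomes a two-player game. Guarantees for a single objective no longer apply. We determine what can replace them in the standard smooth model.

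## SUMMARY

The UFPS framework of Jiang, Ma, Zeng and Ying aggregates the encoder with weights $p$ and the decoder with weights $q$, whereas its convergence theorems use a single weighting. We ask how far such guarantees can be carried when $p\neq q$ are fixed. Let $V$ be the aggregated gradient field. For $L$-smooth losses with heterogeneity $\sigma$ and initial gap $\Delta$, we prove that the optimal dimension-free bound on $\mathbb E\|V\|^2$ after $T$ exact first-order queries is

$$\tau^2\sigma^2+\Theta\!\left(\frac{L\Delta}{T}+\tau\sqrt\sigma\Big(\frac{L\Delta}{T}\Big)^{3/4}\right),\qquad \tau=\frac12\min_{\mu\in\mathbb R}\sum_i|p_i-q_i-\mu|.$$

The hidden constants are absolute. A simple randomized method attains the bound, and the matching lower bound holds for all randomized algorithms. Deterministic methods that use only gradients are limited to exponent $1/2$. Beating the floor by a fixed factor requires exponentially many queries in the dimension, even for strongly convex losses, where $V$ has an exact zero.

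**Keywords:** Federated Learning; Layer-wise Aggregation; Oracle Lower Bound

## 1 INTRODUCTION

Unified Federated Partially-labeled Segmentation (UFPS) [1] weights clients by the uncertainty of their pseudo labels. These weights are applied to the decoder only, and the rest of the model keeps sample-size weights. Theorems 2 and 3 of [1] give error bounds that vanish with the number of rounds, but they concern a server that averages all parameters uniformly. This leaves open which guarantee is possible for the rule that is actually used.

With two weight vectors, the aggregated gradient $V$ is in general not the gradient of any function. At a zero of $V$, the encoder is stationary for one mixture of client losses and the decoder for another. *Two questions arise: how small can $V$ be made, and how fast?*

A simple answer comes from averaging the two weight vectors. The gradient of the averaged loss is within $\tau\sigma$ of $V$. Gradient descent on this loss therefore brings $\|V\|^2$ within $O(T^{-1/2})$ of $\tau^2\sigma^2$. Since gradient descent is optimal for smooth minimization [2], one might expect this rate to be final.

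We show that it can be improved. Above the floor, the discrepancy between $V$ and the averaged gradient carries information about descent. Our method, Random Mismatch Aggregation (RMA), takes a step of random length against the discrepancy and follows it with a gradient step. In normalized units, at excess error $\varepsilon$ and step length $h$, it gains about $\varepsilon h$ and loses only about $h^4$. This balance gives the exponent $3/4$.

The main work is the matching lower bound. We build a periodic landscape that acts like a screw with many hidden threads. A query exposes one thread, and the residual stays above the floor until a constant fraction of the threads has been found.

For fixed weights, exact gradients and Assumptions 1–3 below, our contributions are:

- We determine the optimal dimension-free guarantee, with the exact floor and with the excess tight up to absolute constants in all parameters (Theorems 1 and 2).
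- We show that the floor remains an exponential query barrier for strongly convex clients (Theorem 3).
- We separate randomized methods from deterministic gradient-only methods (Proposition 4).

## 2 RELATED WORK

### 2.1 Aggregation Weights in Federated Learning

FedAvg [3] uses one weight per client. Layer-dependent weights appear in pFedLA [4] and L-DAWA [5], as well as in UFPS. The analysis in [1] builds on FedSAM [6] and assumes a common objective for all layers. We keep its smoothness and heterogeneity assumptions and drop the common objective.

### 2.2 Complexity of Stationary Points

Carmon et al. [2] prove that $L\Delta/T$ is the optimal order of the squared gradient norm in smooth minimization. We use their theorem for the first term of our lower bound, and we borrow their use of random directions and a regularizer against distant queries. Analyses of biased gradients [7] bound the gradient of the underlying objective, whereas our target is the biased field itself.

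Chewi, Bubeck and Salim [8] separate randomized from deterministic gradient methods in one dimension. Proposition 4 uses their type of adversary. Sampling along a segment to control a change in function value is a device from nonsmooth optimization [9, 10]. To our knowledge, neither the rate $T^{-3/4}$ nor its lower bound was known for our problem.

### 2.3 Equilibria and Fixed Points

Our problem is a smooth near-potential game. For finite games of this kind, Candogan, Ozdaglar and Parrilo [11] show convergence to approximate equilibria. Strongly concave games are PPAD-hard [12], and mildly expansive maps can be solved efficiently up to an error floor [13]. These results do not identify our floor or the rate above it.

The proof of Theorem 3 uses the hidden path of Hirsch, Papadimitriou and Vavasis [14], which has Euclidean versions in [15, 16]. We need two derivatives bounded independently of the dimension, so we give a full construction.

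## 3 RESULTS

### 3.1 Motivating example

Take a scalar encoder $w_1$ and a scalar decoder $w_2$, and put $v=(w_1-w_2)/\sqrt2$. Let two clients have the convex losses $\frac L2v^2\pm\sigma v$. If the first client has weight $p_1$ on the encoder and $q_1$ on the decoder, the aggregated gradient has component $(p_1-q_1)\sigma$ along $(1,1)/\sqrt2$ at every point. The model therefore drifts forever.

Thus the existence of a floor is elementary. The example does not determine the rate above the floor, nor whether the floor persists when an equilibrium exists.

### 3.2 Problem formulation

The model is $w=(w_1,w_2)$. The client losses are $f_1,\dots,f_N$, with mean $f$. Fix probability vectors $p\ne q$ and define

$$V=\Big(\sum_ip_i\nabla_{w_1}f_i,\ \sum_iq_i\nabla_{w_2}f_i\Big),\qquad F=\sum_i\frac{p_i+q_i}2f_i .$$

With one local gradient step per round, the server update is a multiple of $-V$. For equal uniform weights, $V$ would be the quantity $\nabla f$ bounded in [1].

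**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded heterogeneity).** $\|\nabla f_i(w)-\nabla f(w)\|\le\sigma$ for all $i$ and $w$.

**Assumption 3 (Initial gap).** $F(0)-\inf F\le\Delta$.

Here $L,\sigma,\Delta>0$. A *query* at a point returns the exact values and gradients of all client losses there. An algorithm makes adaptive, possibly randomized queries and outputs a point $\hat w$. Put

$$\tau=\frac12\min_{\mu\in\mathbb R}\sum_i|p_i-q_i-\mu|\in(0,1],\qquad \mathcal E(T)=\frac{L\Delta}T+\tau\sqrt\sigma\Big(\frac{L\Delta}T\Big)^{3/4}.$$

The second term dominates once $T\ge L\Delta/(\tau^4\sigma^2)$.

### 3.3 Random Mismatch Aggregation

**Using the mismatch as a direction.** Let $b=V-\nabla F$. The server computes $b$ by aggregating gradients with the signed weights $(p-q)/2$ on the encoder and $(q-p)/2$ on the decoder. Set

$$J=\lceil T/2\rceil,\qquad\theta=\tfrac12\min\Big\{1,\Big(\frac{L\Delta}{J\tau^4\sigma^2}\Big)^{1/4}\Big\}.$$

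Starting from $x^0=0$, RMA draws independent $s_j$ uniformly from $[0,1]$ and iterates

$$y^j=x^j-\frac{s_j\theta}L\,b(x^j),\qquad x^{j+1}=y^j-\frac1L\nabla F(y^j).$$

**Choosing the output.** Draw $j$ uniformly from $\{0,\dots,J-1\}$ and, independently, $s\in[0,1]$ with density $2(1-s)$. Return $\hat w=x^j-(s\theta/L)\,b(x^j)$. This takes at most $2J-1\le T$ queries and uses no function values.

### 3.4 Main results

**Theorem 1 (Upper bound).** Under Assumptions 1–3, in every dimension and for every $T\ge1$, RMA satisfies
$$\mathbb E\|V(\hat w)\|^2\le\tau^2\sigma^2+20\,\mathcal E(T).$$

**Theorem 2 (Lower bound).** There is an absolute constant $c>0$ with the following property. For all $p\neq q$, all $L,\sigma,\Delta>0$ and all $T\ge1$, there are a dimension and a distribution over instances satisfying Assumptions 1–3 on which every algorithm with $T$ queries has
$$\mathbb E\|V(\hat w)\|^2\ge\tau^2\sigma^2+c\,\mathcal E(T).$$

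These instances are nonconvex, and $V$ need not have a zero. The next result shows that the floor does not depend on either feature.

**Theorem 3 (Exponential barrier at the floor).** There is an absolute constant $c>0$ with the following property. Let $p\ne q$, $L,\sigma>0$, $\varepsilon\in(0,1)$ and $n\ge1/c$, and put $\mu_0=c(\varepsilon\tau)^5L$. There is a distribution over instances on $\mathbb R^n\times\mathbb R^n$ such that:

1. Assumptions 1 and 2 hold, and $0$ minimizes $F$.
2. Every $f_i$ is $\mu_0$-strongly convex, and $V$ has a zero of norm at most $\sigma/\mu_0$.
3. Every algorithm with at most $e^{cn}$ queries achieves $\|V(\hat w)\|<(1-\varepsilon)\tau\sigma$ with probability at most $e^{-cn}$.

**Comparison with UFPS.** Consider the local updates analyzed in [1], with exact gradients and fixed weights $p\ne q$. A run of $R$ rounds with $K$ local steps makes at most $2NKR$ queries, counting ascent and descent steps. Theorems 2 and 3 apply for all learning rates, perturbation radii and gradient masks. Hence the vanishing bounds of [1] have no dimension-free counterpart for $\|V\|^2$ under decoder-only reweighting.

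**Ablation for randomization.** Without randomness and function values, the optimal exponent changes. Noise-free FedAvg with the two weight vectors and any fixed schedule belongs to this restricted class.

**Proposition 4.** Under Assumptions 1–3, the best worst-case value of $\|V(\hat w)\|$ for deterministic algorithms with $T$ queries that use only gradients lies between
$$\tau\sigma+\sqrt{L\Delta/(T+1)}\quad\text{and}\quad\tau\sigma+\sqrt{2L\Delta/T}.$$

| Algorithm class | Optimal dimension-free excess of $\mathbb E\lVert V\rVert^2$ over $\tau^2\sigma^2$ |
|---|---|
| Deterministic, gradients only | $\Theta\big(L\Delta/T+\tau\sigma(L\Delta/T)^{1/2}\big)$ |
| Randomized, with or without function values | $\Theta\big(L\Delta/T+\tau\sqrt\sigma(L\Delta/T)^{3/4}\big)$ |

All proofs are in Notes S1–S5.

## 4 Discussion

Separate encoder and decoder weights have an exact worst-case cost, and they change the optimal convergence exponent. The results also apply outside federated learning. For $N=2$, $p=(1,0)$ and $q=(0,1)$, we have $\tau=1$. Theorems 1 and 2 then give the optimal dimension-free rate for first-order Nash equilibria of smooth two-player games whose loss gradients differ by at most $2\sigma$.

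The model has limitations. It has two blocks, fixed weights and exact gradients, while the weights in UFPS are recomputed during training. We count queries, so the number of communication rounds with unlimited local work is not determined. The exponent $3/4$ is proved optimal only for nonconvex losses in sufficiently high dimension. These worst-case statements do not assess the segmentation accuracy reported in [1].

## Reference

1. L. Jiang, L. Y. Ma, T. Y. Zeng, S. H. Ying. UFPS: A unified framework for partially-annotated federated segmentation in heterogeneous data distribution. arXiv:2311.09757, 2023.
2. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
3. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
4. X. Ma, J. Zhang, S. Guo, W. Xu. Layer-wised model aggregation for personalized federated learning. CVPR, 2022.
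5. Y. A. U. Rehman et al. L-DAWA: Layer-wise divergence aware weight aggregation in federated self-supervised visual representation learning. ICCV, 2023.
6. Z. Qu et al. Generalized federated learning via sharpness aware minimization. ICML, 2022.
7. A. Ajalloeian, S. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
8. S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT, 2023.
9. J. Zhang et al. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.
10. A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
11. O. Candogan, A. Ozdaglar, P. Parrilo. Dynamics in near-potential games. *Games and Economic Behavior*, 2013.
12. C. Papadimitriou, E.-V. Vlatakis-Gkaragkounis, M. Zampetakis. The computational complexity of multi-player concave games and Kakutani fixed points. arXiv:2207.07557.
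13. J. Diakonikolas. Pushing the complexity boundaries of fixed-point equations: Adaptation to contraction and controlled expansion. arXiv:2506.17698, 2025.
14. M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.
15. A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.
16. I. Attias, Y. Dagan, C. Daskalakis, R. Yao, M. Zampetakis. Fixed point computation: Beating brute force with smoothed analysis. arXiv preprint, 2025.

# Supplementary Information

## Note S1. Notations and Key Lemmas

The letters $c,C$ denote positive absolute constants that may change between occurrences. Derivatives are measured in operator norm. We fix two smooth functions $\mathbb R\to[0,1]$:

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,1/3]$ and equals $1$ on $[2/3,\infty)$.
- $a$ equals $1$ on $[-1/4,1/4]$ and has compact support in $(-1/2,1/2)$.

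Let $S=\operatorname{diag}(I,-I)$ act on $(w_1,w_2)$.

**Lemma S1 (Reduction to two functions).** Put $H=\frac1{2\tau}\sum_i(p_i-q_i)f_i$. Then $V=\nabla F+\tau S\nabla H$. Under Assumptions 1 and 2, $\|\nabla H\|\le\sigma$ and $H$ is $2L$-smooth.

Conversely, every pair $(F,H)$ with $\|\nabla H\|\le\sigma$ arises from clients $f_i=F+c_iH$ that satisfy Assumption 2, where the numbers $c_i\in[-2,2]$ depend only on $p,q$.

*Proof.* The formula for $V$ is immediate. Let $\mu$ attain the minimum defining $\tau$. Since $\sum_i(p_i-q_i)=0$ and $\sum_i(\nabla f_i-\nabla f)=0$,
$$2\tau\nabla H=\sum_i(p_i-q_i-\mu)(\nabla f_i-\nabla f).$$
This gives $\|\nabla H\|\le\sigma$. Also $N|\mu|=|\sum_i(p_i-q_i-\mu)|\le2\tau$, so $\|p-q\|_1\le4\tau$ and $H$ is $2L$-smooth.

For the converse, optimality of $\mu$ gives subgradients $\pi_i\in[-1,1]$ of $|\cdot|$ at $p_i-q_i-\mu$ with $\sum_i\pi_i=0$. They satisfy $\sum_i\pi_i(p_i-q_i)=2\tau$. Take $c_i=\pi_i-\frac12\sum_j(p_j+q_j)\pi_j$. The resulting clients reproduce $F$ and $H$, and $\nabla f_i-\nabla f=\pi_i\nabla H$. ∎

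In all lower bounds the two blocks have equal dimension. We use the orthogonal coordinates $u=(w_1+w_2)/\sqrt2$ and $v=(w_1-w_2)/\sqrt2$. Since $S$ exchanges them,
$$V_u=\nabla_uF+\tau\nabla_vH,\qquad V_v=\nabla_vF+\tau\nabla_uH.\tag{S1}$$

An instance with heterogeneity $1$ and smoothness $L_0$ is brought to parameters $\sigma,L$ by
$$f_i(w)\ \longmapsto\ \frac{L_0\sigma^2}{L}\,f_i\Big(\frac{Lw}{L_0\sigma}\Big).\tag{S2}$$
This multiplies $V$ by $\sigma$ and the gap by $L_0\sigma^2/L$.

**Lemma S2 (Lifting a vector field without loss in norm).** For $A>0$, let $\omega_A(y)=y/\sqrt{1+\|y\|^2/A^2}$. Then $D\omega_A$ is symmetric, and
$$\|\omega_A(y)\|\le\min\{A,\|y\|\},\qquad\|D\omega_A(y)-I\|\le\frac{3\|y\|^2}{2A^2}.$$
Let $G$ be a $C^2$ map with $\|G\|\le\kappa$ and $\|DG\|\le\kappa/A$. Then $\langle G(u),\omega_A(y)\rangle$ has gradient norm at most $\kappa$. Its Hessian form on a direction $(\dot u,\dot y)$ has absolute value at most
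$$A\|D^2G\|\|\dot u\|^2+2\|DG\|\|\dot u\|\|\dot y\|+C\kappa\|\dot y\|^2/A.$$

*Proof.* Put $z=\|y\|^2/A^2$. The matrix $D\omega_A$ has eigenvalue $(1+z)^{-3/2}$ along $y$ and $(1+z)^{-1/2}$ orthogonally to $y$. This gives the bound on $D\omega_A-I$. The squared gradient norm is at most $\kappa^2z/(1+z)+\kappa^2/(1+z)=\kappa^2$. Differentiating again gives $\|D^2\omega_A\|\le C/A$, and the product rule gives the last claim. ∎

## Note S2. Proof of Theorem 1

By Lemma S1, $\|b\|\le\tau\sigma$ and $b$ is $2\tau L$-Lipschitz. Fix an iterate $x$. Write $y_s=x-(s\theta/L)b(x)$ and $g_s=\nabla F(y_s)$. Then $\|b(y_s)-b(x)\|\le2\theta\tau^2\sigma$. Expanding $\|V(y_s)\|^2=\|g_s+b(y_s)\|^2$ gives
$$\langle g_s,b(x)\rangle\ge\tfrac12X_s-\tfrac12\|g_s\|^2-2\theta\tau^2\sigma\|g_s\|,\qquad X_s:=\|V(y_s)\|^2-\tau^2\sigma^2.\tag{S3}$$
The next iterate $x^+$ satisfies
$$\begin{aligned}
L\big(\mathbb EF(x^+)-F(x)\big)
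&\overset{(1)}\le\int_0^1\Big[L\big(F(y_s)-F(x)\big)-\tfrac12\|g_s\|^2\Big]ds\\
&\overset{(2)}=\int_0^1\Big[-\theta(1-s)\langle g_s,b(x)\rangle-\tfrac12\|g_s\|^2\Big]ds\\
&\overset{(3)}\le\int_0^1\Big[-\tfrac\theta2(1-s)X_s+2\theta^2\tau^2\sigma\|g_s\|-\tfrac14\|g_s\|^2\Big]ds\\
&\overset{(4)}\le-\frac\theta4\int_0^12(1-s)X_s\,ds+4\theta^4\tau^4\sigma^2.
\end{aligned}$$
Step (1) is the descent inequality for a gradient step of size $1/L$. Step (2) writes $F(y_s)-F(x)$ as an integral and exchanges the order of integration. Step (3) uses (S3) and $\theta\le1/2$. Step (4) maximizes over $\|g_s\|$.

Define $x^J$ by one further step, take expectations and sum over $j<J$. By Assumption 3 and the choice of $\theta$,
$$\frac\theta4\Big(\mathbb E\|V(\hat w)\|^2-\tau^2\sigma^2\Big)\le\frac{L\Delta}J+4\theta^4\tau^4\sigma^2\le\frac{5L\Delta}{4J}.$$
The excess is therefore at most $5L\Delta/(\theta J)\le10\,\mathcal E(J)\le20\,\mathcal E(T)$. ∎

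## Note S3. Proof of Theorem 2

It suffices to prove the bound for the larger term of $\mathcal E(T)$.

**The first term.** We use Theorem 2 of [2] for Lipschitz gradients, in the distributional form proved there. For all $L,\Delta,T$, there is a distribution over $L$-smooth functions $\phi$ with $\phi(0)-\inf\phi\le\Delta$ such that, for every randomized algorithm, with probability at least $1/2$ its first $T+1$ queries all have $\|\nabla\phi\|^2\ge cL\Delta/T$.

Write $u=(t,x)$ and $v=(v_0,y)$, where $t,v_0$ are scalars. Set $F=\phi(x)+\frac L2\|v\|^2$ and $H=\sigma v_0$. By (S1), $\|V\|^2\ge\tau^2\sigma^2+\|\nabla\phi(x)\|^2$. Counting the output as query $T+1$ gives the claim.

From now on the second term is larger, so $L\Delta/T<\tau^4\sigma^2\le\sigma^2$.

**The screw function.**

**Lemma S3.** Let $m\ge8$, and read the indices of $\xi\in\mathbb R^m$ modulo $m$. There is a smooth function $\Sigma(r,\xi)$ on $\mathbb R\times\mathbb R^m$ with
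$$\Sigma(0,0)=0,\qquad|\Sigma|\le m,\qquad\|\nabla\Sigma\|\le C\sqrt m,\qquad\|\nabla^2\Sigma\|\le C.$$
With $k=\lfloor r\rfloor$, it has the following properties.

(i) If $d$ coordinates of $\xi$ have absolute value at least $1/3$, then
$$\partial_r\Sigma-\psi'(r-k)\,\partial_{\xi_k}\Sigma\ge1-\|a'\|_\infty\, d/m.$$

(ii) If $|\xi_k|\ge1$, then $\partial_{\xi_k}\Sigma=0$.

(iii) Coordinates with $j\not\equiv k$ and $|\xi_j|<1/3$ have $\partial_{\xi_j}\Sigma=0$. Replacing any of them by $0$ changes neither $\Sigma$ nor $\nabla\Sigma$.

*Proof.* The periodic function $P(r)=r-\lfloor r\rfloor-\psi(\psi(r-\lfloor r\rfloor))$ is smooth, because it equals $r-j$ near each integer $j$. Define
$$\Sigma(r,\xi)=P(r)+\sum_{j\in\mathbb Z}a\Big(\frac{r-j}m\Big)\Big[\psi\big(\psi(r-j)\big)-\psi\big(\psi(r-j)+\xi_j\big)\Big].$$
Only indices with $|r-j|<m/2$ contribute, and these are distinct modulo $m$. For $r$ in a neighborhood of $[k,k+1]$, the definition becomes
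$$\Sigma=r-k-\psi\big(\psi(r-k)+\xi_k\big)+\sum_{j\ne k}a\Big(\frac{r-j}m\Big)\delta_j(\xi_j).\tag{S4}$$
Here $\delta_j(z)=1-\psi(1+z)$ for $j<k$, and $\delta_j(z)=-\psi(z)$ for $j>k$. Each $\delta_j$ is bounded by $1$ in absolute value and vanishes on $[-1/3,1/3]$. This gives (ii), (iii) and the bounds on $\Sigma$ and $\nabla\Sigma$.

For the sum in (S4), the $\xi\xi$ block of the Hessian is diagonal with bounded entries. The $r\xi$ entries and the $rr$ entry are $O(1/m)$. Hence $\|\nabla^2\Sigma\|\le C$.

Finally, the operator in (i) annihilates $\psi(r-k)+\xi_k$. Applied to (S4), it yields $1+\frac1m\sum_{j\ne k}a'(\frac{r-j}m)\delta_j(\xi_j)$, which proves (i). ∎

**The instance.** We first work with heterogeneity $1$. Put
$$\kappa=2\|\psi'\|_\infty\ge6,\qquad m=\lceil4\|a'\|_\infty(T+1)\rceil,$$
and let $0<h\le1/\kappa$. Let $e_1,\dots,e_m$ be a uniformly random orthonormal family in $\mathbb R^n$, indexed modulo $m$. Write
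$$u=(t,x_0,x)\in\mathbb R\times\mathbb R\times\mathbb R^n,\qquad v=(v_0,y)\in\mathbb R\times\mathbb R^{n+1},$$
$$r=t/h,\qquad k=\lfloor r\rfloor,\qquad\xi_j=\langle e_j,x\rangle/h^2.$$
Define
$$\zeta(u)=\psi'(r-k)\,a(\langle e_k,x\rangle),\qquad G(u)=\Big(\sqrt{\kappa^2-\zeta^2},\ -\zeta e_k\Big)\in\mathbb R^{n+1}.$$
We have $0\le\zeta\le\kappa/2$, and $\zeta$ vanishes when $r$ is near an integer. Thus $G$ is smooth, $\|G\|=\kappa$, $\|DG\|\le\kappa C_1/h$ and $\|D^2G\|\le C/h^2$, where $C_1\geq1$ is absolute.

Let $\lambda=(1+\kappa^2h^2)^{-1/2}\geq1/2$, $\omega=\omega_{h/C_1}$, $\nu=h^2/\kappa$ and $M=C_2m/\nu$, where $C_2$ is a large absolute constant. Set
$$H=\lambda\big(v_0+h\langle G(u),\omega(y)\rangle\big),$$
$$F=h^4\,a\Big(\frac{\|x\|}{4M}\Big)\Sigma(r,\xi)+\frac\nu2\|x\|^2+\frac{3\kappa C_1}2\|v\|^2.$$

Lemma S2 gives $\|\nabla H\|\le1$ and $\|\nabla^2H\|\le C$. By Lemma S3 and $M\ge m$, the first term of $F$ has gradient norm at most $C\sqrt m$ and Hessian norm at most $C$. Moreover $F(0)-\inf F\le mh^4$. Lemma S1 therefore supplies clients with heterogeneity $1$ and an absolute smoothness constant $L_0$.

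**Lemma S4.** Suppose that $\|x\|>M$, or that at most $T+1$ coordinates satisfy $|\xi_j|\ge1/3$. Then $\|V\|^2\ge\tau^2+\tau h^3/2$.

*Proof.* If $\|x\|>M$, then $\|V\|\ge\nu M-C\sqrt m-1\ge2$ by the choice of $C_2$, which suffices.

Let $\|x\|\le M$, so that the cutoff in $F$ equals $1$ and has zero gradient. Put $g=\nabla_uF$ and $z=\lambda(1,hG)$. The vector $z$ has norm $1$, and
$$\begin{aligned}
\langle g,z\rangle&=\lambda\Big[h^3\big(\partial_r\Sigma-\zeta\,\partial_{\xi_k}\Sigma\big)-h\nu\zeta\langle e_k,x\rangle\Big]\\
&\overset{(1)}\ge\lambda h^3\Big[\partial_r\Sigma-\psi'(r-k)\,\partial_{\xi_k}\Sigma-\tfrac14\Big]\overset{(2)}\ge\frac{\lambda h^3}2\ge\frac{h^3}4.
\end{aligned}$$
For (1), note that $\zeta\ne\psi'(r-k)$ forces $|\xi_k|>1/(4h^2)\ge1$, in which case Lemma S3(ii) applies. Also $|\zeta\langle e_k,x\rangle|\le\kappa/4$. Step (2) is Lemma S3(i) together with the choice of $m$.

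Next write $\nabla_vH=z+z'$, where $z'=\lambda h\,(0,(D\omega-I)G)$. Lemma S2 gives $|\langle z,z'\rangle|\le\frac32\kappa^2C_1^2\|y\|^2$. By (S1) and $\tau\le1$,
$$\begin{aligned}
\|V_u\|^2&=\tau^2+2\tau\langle g,z\rangle+2\tau^2\langle z,z'\rangle+\|g+\tau z'\|^2\\
&\ge\tau^2+\tau h^3/2-3\kappa^2C_1^2\|y\|^2.
\end{aligned}$$
Since $\|\nabla_uH\|\le\kappa C_1\|y\|$, we also have
$$\|V_v\|\ge3\kappa C_1\|v\|-\kappa C_1\|y\|\ge2\kappa C_1\|y\|.$$
Adding $\|V_v\|^2$ to $\|V_u\|^2$ proves the lemma. ∎

**One direction per query.** Fix the algorithm's random seed, and count its output as query $T+1$. Consider a simulated run. At a query with time coordinate $t$, reveal $e_k$ for $k=\lfloor t/h\rfloor$. Then answer with the formulas above, replacing every unrevealed $e_j$ by $0$.

The simulated history depends only on the revealed vectors. Conditionally on it, each unrevealed $e_j$ is uniform on the unit sphere of their orthogonal complement, which has dimension at least $n-m$. For a query with $\|x\|\le2M$, Chebyshev's inequality gives
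$$\Pr\big(|\xi_j|\ge1/3\big)\le\frac{36M^2}{h^4(n-m)}.$$
Take a union bound over the at most $m(T+1)$ pairs of an index and a query. For $n$ polynomial in $T$ and $1/h$, the probability that any of these events occurs is at most $h^3/8$.

Suppose that none occurs. Then every simulated answer is the true answer. Indeed, near a query $H$ depends only on $e_k$. For $F$, use Lemma S3(iii) if $\|x\|\le2M$, and the vanishing cutoff otherwise. The true and simulated runs thus coincide.

At most $T+1$ vectors are revealed, so Lemma S4 applies to the output. Hence
$$\mathbb E\|V(\hat w)\|^2\ge(1-h^3/8)(\tau^2+\tau h^3/2)\ge\tau^2+\tau h^3/4.$$

**Rescaling.** Apply (S2), and choose $h=c\,(L\Delta/(T\sigma^2))^{1/4}$. For small absolute $c$, we have $h\le1/\kappa$, and the gap bound $L_0\sigma^2mh^4/L$ is at most $\Delta$. The excess over $\tau^2\sigma^2$ is at least $\tau\sigma^2h^3/4$, which is an absolute constant times $\tau\sqrt\sigma(L\Delta/T)^{3/4}$. ∎

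## Note S4. Proof of Theorem 3

**Lemma S5 (Smooth hidden path).** For all $n\ge C$, there is a random $C^2$ map $G:\mathbb R^n\to\mathbb R^n$ with the following properties.

- $\|G\|\le1$, and $\|DG\|,\|D^2G\|\le C$.
- $G(u)=u/\|u\|$ for $\|u\|\ge C$.
- Any algorithm with at most $e^{cn}$ queries to $(G,DG)$ outputs a point with $\|G\|<1$ with probability at most $e^{-cn}$.

*Proof.* **The curve.** Let $B(t)=(1-t^2/4)_+^4$. Fix a $C^3$ function $B_0$ on $[-4,\infty)$ that equals $B$ on $[-1,\infty)$, has positive derivative on $[-4,-1]$ and is negative on $[-4,-2]$. Call unit vectors $e_0,\dots,e_{m+1}$ *admissible* if their pairwise inner products have absolute value at most $1/16$. For such vectors, define
$$\gamma(t)=B_0(t)e_0+\sum_{j\ge1}B(t-j)e_j,\qquad-4\le t\le m.$$
The curve passes through $0$. It and its first three derivatives are bounded by $C$. We claim that, for an absolute $c_1>0$,
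$$\|\gamma'\|\ge c_1,\qquad\|\gamma(t)-\gamma(t')\|\ge c_1\min\{|t-t'|,1\},\tag{S5}$$
$$\|\alpha\gamma'(t)+\beta\gamma(t)\|\ge c_1\quad\text{for }t\ge-1,\ \alpha,\beta\ge0,\ \max\{\alpha,\beta\}=1.\tag{S6}$$

Each expression involves at most eight of the $e_j$. By admissibility, its squared norm is within a factor $2$ of that of its coefficient vector. It suffices to check the coefficients.

For $t\le-1$, only the coefficient $B_0$ is present, with $B_0'>0$ and $B_0(-1)>0$. For $t>-1$, two consecutive coefficients are positive. Their ratio has positive derivative, because $(\log B)'$ is strictly decreasing on $(-2,2)$. Thus the coefficient curve is injective and has nonzero derivative, and for $t>-1$ it is linearly independent of its derivative.

For $t\ge1$, adding $1$ to $t$ only shifts the coefficients. Compactness now gives uniform constants, except for pairs with $|t-t'|\ge8$. For those pairs the supports are disjoint, and the later point has norm bounded below. This proves the claim.

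**The field.** Let $\delta>0$ be a small absolute constant, and let $U$ be the open $5\delta$-neighborhood of the curve. Take $u\in U$. By (S5), the parameters with $\|u-\gamma(t)\|<5\delta$ span an interval of length at most $10\delta/c_1$. On this interval, $\frac12\|u-\gamma(t)\|^2$ has second derivative at least $c_1^2/2$. So the nearest parameter $t=t(u)$ is unique and continuous in $u$.

Put $\eta=u-\gamma(t)$. When $t$ is not an endpoint, $\eta\perp\gamma'$, and the implicit function theorem gives
$$\nabla t=\frac{\gamma'}{\|\gamma'\|^2-\langle\eta,\gamma''\rangle}.$$
There $t(u)$ is $C^2$, with first and second derivatives bounded by $C$.

With $d=\|\eta\|/\delta$, set
$$\alpha=2\psi(d-1)-1-\psi(d-3),\qquad\beta=\psi(d-2),\qquad\chi=\psi(t+3)\,\psi(m-1-t).$$
Define $W_m(u)=u+\chi\,[\alpha\gamma'(t)+(\beta-1)\gamma(t)]$ on $U$, and $W_m(u)=u$ elsewhere. The correction vanishes for $d\ge4$ and near both endpoints, and $\alpha,\beta$ are constant for $d\le1$. Hence $W_m$ is $C^2$, with first and second derivatives bounded by $C$.

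We check that $\|W_m(u)\|\ge\delta$ unless $u\in U$ and $t>m-2$.

- Outside $U$, we have $\|W_m\|=\|u\|\ge5\delta$.
- If $t\le-3$, then $\|W_m\|=\|u\|\ge|B_0(-2)|-5\delta$.
- If $-3<t\le-1$, then $W_m$ is $\eta$ plus a multiple of $e_0$, and $\eta\perp e_0$. This settles $d\ge1$. For $d\le1$ the multiple is $(1-\chi)B_0-\chi B_0'\le-c$.
- If $-1<t\le m-2$, then $W_m=\eta+\alpha\gamma'+\beta\gamma$. By orthogonality its norm is at least $c_1$ for $d\le1$, and at least $\delta$ for $1\le d\le2$. For $d\ge2$, (S6) gives at least $c_1-5\delta$.

Let $G=\psi(\|W_m\|/\delta)\,W_m/\|W_m\|$, extended by $0$ at the zeros of $W_m$. It has the first two required properties, and $\|G\|=1$ wherever $\|W_m\|\ge\delta$.

**The query bound.** For an integer $2\le k\le m$, let $W_k$ be the field built from $\gamma|_{[-4,k]}$. It depends only on $e_0,\dots,e_{k+1}$.

If $u$ has distance more than $5\delta$ from $\gamma([k-2,m])$, then $W_k=W_m$ near $u$ and $\|W_m(u)\|\ge\delta$. Otherwise $\|u\|\le C$ and $\langle u,\gamma(t)\rangle\ge c_1^2/2$ for some $t\ge k-2$. In that case $\langle u/\|u\|,e_j\rangle\ge c$ for some $j>k-4$.

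For an algorithm with $T$ queries, take $m=6(T+1)$, and draw the $e_j$ independently and uniformly from the unit sphere. Simulate the algorithm by answering query $i$ using $W_{6i}$ in place of $W_m$. Answer arbitrarily if the vectors needed are not admissible. Count the output as query $T+1$.

Query $i$ is then independent of all $e_j$ with $j>6i-4$. For a fixed unit vector $z$, we have $\Pr(\langle z,e_j\rangle\ge s)\le e^{-ns^2/2}$. By a union bound, outside an event of probability $Cm^2e^{-cn}$, the vectors are admissible, the simulated run equals the true run, and $\|G\|=1$ at the output. Take $T=\lfloor e^{c'n}\rfloor$ for a small absolute $c'>0$, and condition on admissibility. ∎

*Proof of Theorem 3.* We work with heterogeneity $1$. Let $\ell=(C_3/(\varepsilon\tau))^4$ for a large absolute constant $C_3$, and let $\nu=\ell^{-5/4}$. With $G$ from Lemma S5, set
$$F=\frac\nu2\|u\|^2+\frac12\|v\|^2,\qquad H=\big\langle G(u/\ell),\,\omega_{\sqrt\ell}(v)\big\rangle.$$
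By Lemma S2, $\|\nabla H\|\le1$, and the Hessian form of $H$ has absolute value at most
$$C\big(\ell^{-3/2}\|\dot u\|^2+\ell^{-1/2}\|\dot v\|^2\big)\le C\ell^{-1/4}\big(\nu\|\dot u\|^2+\|\dot v\|^2\big).$$
The clients from Lemma S1 therefore satisfy $\frac\nu2I\preceq\nabla^2f_i\preceq2I$. Moreover
$$\langle V(w),w\rangle\ge\nu\|w\|^2-\|w\|.$$
The right side vanishes on the sphere of radius $1/\nu$, so Brouwer's theorem gives a zero of $V$ in the corresponding closed ball.

Suppose that $\|V\|\le1$ and $\|G(u/\ell)\|=1$. From (S1), $\|V_v\|\ge(1-C/\ell)\|v\|$, so $\|v\|\le2$. Lemma S2 then gives
$$\|V_u\|\ge\|\nu u+\tau G(u/\ell)\|-6/\ell.$$
If $\|u\|\ge C\ell$, the two vectors on the right point in the same direction. Otherwise $\nu\|u\|\le C\ell^{-1/4}$. In both cases
$$\|V\|\ge\tau-C\ell^{-1/4}\ge(1-\varepsilon)\tau.$$

Thus any point with $\|V\|<(1-\varepsilon)\tau$ has $\|G(u/\ell)\|<1$. One query to $(G,DG)$ answers one query to all clients, so Lemma S5 gives the query bound. Applying (S2) with $L_0=2$ gives the stated strong convexity and radius. ∎

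## Note S5. Proof of Proposition 4

Run gradient descent on $F$ with step $1/L$, and return the queried point with the smallest $\|\nabla F\|$. There $\|\nabla F\|^2\le2L\Delta/T$, and Lemma S1 gives the upper bound.

For the lower bound, let $u,v$ be scalars and $\varepsilon=\sqrt{L\Delta/(T+1)}$. We use $F=\phi(u)+\frac L2v^2$ and $H=\sigma v$. Run the algorithm, answering every query as if $\phi'=\varepsilon$. Let $Z$ be the set of $u$-coordinates of its queries and its output, and define
$$\phi(u)=\int_0^u\big(\varepsilon-L\operatorname{dist}(t,Z)\big)_+\,dt.$$
This function is $L$-smooth and agrees with all the answers. Its total variation is at most $(T+1)\varepsilon^2/L=\Delta$. The clients from Lemma S1 therefore satisfy Assumptions 1–3. By (S1), the output has $V_u=\tau\sigma+\varepsilon$. ∎
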